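# A SHORT PROOF OF THE STRONG CONVERGENCE OF DERIVATIVES IN A TIME OPTIMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimum time problem for a differential inclusion with compact values and linear growth, whose convexification is upper semicontinuous and has strictly convex values. Cellina, Monti and Spadoni proved that, along a uniformly convergent minimizing sequence, the derivatives converge in $L^1$. When the optimal solution is unique, this applies to every minimizing sequence. We give a short, self-contained proof, which uses neither weak convergence, nor supporting hyperplanes, nor measurable selections.

*Mathematics Subject Classification.* 49J21, 34A60.
*Key words and phrases.* Minimum time, differential inclusions, extreme points, strong convergence.

## 1. Introduction

A sequence of functions with values in a convex set cannot oscillate around an extreme point of that set. This principle goes back to C. Olech (see [8], [1]) and A. Visintin [10]. It was extended by Rzeżuchowski [9], with applications to differential inclusions, and Balder gave proofs based on Young measures [3] and on a version of Komlós' theorem [4]. In [6], Cellina, Monti and Spadoni brought it to bear on the minimum time problem for

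$$x'(t)\in F(x(t)),$$

where the sets $\operatorname{co}F(x)$ are strictly convex. Their proof starts from the existence theory of Cellina, Ferriero and Marchini [5] and shows that optimal velocities are extreme points. It then selects supporting hyperplanes through the theorems of Lusin and of Kuratowski and Ryll-Nardzewski, derives the convergence of the normal components of the derivatives from weak convergence, and recovers the other components through a measurable modulus of strict convexity.

This Note replaces all the steps that follow extremality by one observation. Let $x_n\to x_*$, and exchange the velocities of $x_n$ and $x_*$ on a measurable set $A_n$. The two resulting curves have limits with admissible velocities, and the midpoint of these velocities is $x_*'$. By extremality, both limits equal $x_*$. If $A_n$ is the set where a coordinate of $x_n'-x_*'$ is positive, this is precisely the $L^1$ convergence of that coordinate. No theorem of Olech–Visintin type is invoked, and nothing is quoted from [5] or [6]. The tools are Gronwall's inequality, the Ascoli–Arzelà theorem and the calculus of Lipschitz functions.

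The ingredients have classical sources. Exchanging two functions on a measurable set is the standard device for decomposable sets, familiar from Olech's lemma on extreme points of set valued integrals. Lemma 1 is a variant of the usual closure theorem for differential inclusions (see [2], [7]). The change of time in Lemma 2 is the idea of [5] and [6]; here it has only two speeds, so vanishing velocities need no separate treatment. Our contribution is the shorter proof obtained from these ingredients.

## 2. Main results

Let $S\subset X$ be closed subsets of $\mathbb R^N$, let $x^0\in X$, and let $F$ be a set valued map on $X$. Write $K(x)=\operatorname{co}F(x)$. By a *solution* of

$$x'(t)\in F(x(t)) \tag{1}$$

or of

$$x'(t)\in K(x(t)) \tag{2}$$

we mean an absolutely continuous function $x:[0,\tau]\to X$, with $x(0)=x^0$, that satisfies the inclusion almost everywhere. Let $t_*$ be the infimum of the times at which solutions of (1) reach $S$, and put $I_*=[0,t_*]$. A *minimum time solution* is a solution of (1) on $I_*$ with $x(t_*)\in S$. A sequence $(x_n)$ of solutions of (1) is *minimizing* if $x_n(t_n)\in S$ for some times $t_n\downarrow t_*$.

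As in [6], a compact convex set is *strictly convex* if every point of its boundary in $\mathbb R^N$ is an extreme point. Singletons are allowed. We denote by $B$ the closed unit ball and by $m$ the Lebesgue measure.

**Theorem 1.** *Let the values of $F$ be non-empty compact subsets of $\mathbb R^N$. Suppose that:*

- *there are $\alpha,\beta\ge0$ with $\|\xi\|\le\alpha\|x\|+\beta$ whenever $x\in X$ and $\xi\in F(x)$;*
- *each set $K(x)$ is strictly convex;*
- *$K$ is upper semicontinuous;*
- *some solution of (2) reaches $S$.*

*Then a minimum time solution exists, and every minimizing sequence has a subsequence converging uniformly on $I_*$. Whenever a minimizing sequence $(x_n)$ converges uniformly on $I_*$, its limit $x_*$ is a minimum time solution and*

$$x_n'\longrightarrow x_*'\quad\text{strongly in }L^1(I_*). \tag{3}$$

*In particular, if the minimum time solution $x_*$ is unique, every minimizing sequence converges uniformly to $x_*$ and satisfies (3).*

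This contains both formulations of the result of [6]. The abstract of the published article concerns uniformly converging minimizing sequences. The preprint asserts the convergence of every minimizing sequence; uniqueness is not listed among its hypotheses, but it appears in its introduction and is used in its proof. For that assertion, uniqueness cannot be omitted.

**Example.** Take $X=\mathbb R^N$, $x^0=0$, $S=\{x:\|x\|\ge1\}$ and $F\equiv\partial B$, so that $t_*=1$. For a unit vector $e$, the sequence $x_n(t)=(-1)^n te$, with $t_n=1+1/n$, is minimizing and does not converge.

The proof rests on two lemmas, both under the assumptions of Theorem 1.

**Lemma 1.** *Let $x_n:[0,\tau]\to X$ be continuous and converge uniformly to $x$. Let $y_n:[0,\tau]\to\mathbb R^N$ be absolutely continuous and converge uniformly to a Lipschitz function $y$. If*

$$y_n'(t)\in K(x_n(t))\cup K(x(t))\quad\text{a.e.}$$

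*for every $n$, then $y'(t)\in K(x(t))$ a.e.*

*Proof.* Fix $t\in(0,\tau)$ at which $y$ is differentiable, and fix $\varepsilon>0$. By upper semicontinuity and uniform convergence, there are $h_0>0$ and $n_0$ such that the closed convex set $C=K(x(t))+\varepsilon B$ contains $K(x_n(s))\cup K(x(s))$ for all $s\in[t,t+h_0]$ and $n\ge n_0$. Hence

$$\frac{y_n(t+h)-y_n(t)}{h}=\frac1h\int_t^{t+h}y_n'(s)\,ds\in C\qquad(0<h\le h_0,\ n\ge n_0).$$

Let $n\to\infty$, then $h\to0$, then $\varepsilon\to0$. □

Let $T$ be the infimum of the times at which solutions of (2) reach $S$. It is finite, and $T\le t_*$.

**Lemma 2.** *Let $x$ be a Lipschitz solution of (2) on $[0,T]$ with $x(T)\in S$. Then $x'(t)$ is an extreme point of $K(x(t))$ for a.e. $t$.*

*Proof.* For $\lambda>1$ set

$$E_\lambda=\{t:\lambda x'(t)\in K(x(t))\}.$$

This set is measurable, since the graph of $K$ is closed. Let $\rho=1/\lambda$ on $E_\lambda$ and $\rho=1$ elsewhere, and put $\sigma(t)=\int_0^t\rho$. The function $\sigma$ is increasing and bi-Lipschitz. So $y=x\circ\sigma^{-1}$ is Lipschitz and, for a.e. $t$,

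$$y'(\sigma(t))=x'(t)/\rho(t)\in K(x(t))=K(y(\sigma(t))).$$

Since $\sigma$ maps null sets to null sets, $y$ is a solution of (2). It reaches $S$ at the time $\sigma(T)=T-(1-1/\lambda)\,m(E_\lambda)$, so $m(E_\lambda)=0$ by the definition of $T$.

If $x'(t)$ is interior to $K(x(t))$, then $t\in E_\lambda$ for some rational $\lambda>1$. Thus, for a.e. $t$, the vector $x'(t)$ is a boundary point of $K(x(t))$, and it is extreme by strict convexity. □

*Proof of Theorem 1.* **(a)** Take any sequence $(x_n)$ of solutions of (2) with $x_n(t_n)\in S$ and $t_n\downarrow T$. Such sequences exist by the definition of $T$. By linear growth and Gronwall's inequality, the functions $x_n$ have a common Lipschitz constant $M$ on the intervals $[0,t_n]$. By the Ascoli–Arzelà theorem, a subsequence converges uniformly on $[0,T]$.

Let $x_*$ be the limit of any such subsequence. It is $M$-Lipschitz, starts at $x^0$ and takes values in $X$. Moreover $x_*(T)\in S$, because $\operatorname{dist}(x_n(T),S)\le M(t_n-T)$. Lemma 1, with $y_n=x_n$, shows that $x_*$ solves (2). Lemma 2 then gives

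$$x_*'(t)\ \text{ is an extreme point of }K(x_*(t))\ \text{ for a.e. }t. \tag{4}$$

An extreme point of the convex hull of a set belongs to that set, so $x_*$ solves (1). Therefore $t_*=T$ and $x_*$ is a minimum time solution. Since $t_*=T$, all of the above applies to every minimizing sequence.

**(b)** Let $(x_n)$ be a minimizing sequence converging uniformly on $I_*$ to $x_*$, and put $u_n=x_n'-x_*'$. Fix a coordinate vector $e$, let $A_n=\{t\in I_*:\langle u_n(t),e\rangle>0\}$, and define

$$p_n(t)=\int_{[0,t]\cap A_n}u_n,\qquad q_n(t)=\int_{[0,t]\setminus A_n}u_n .$$

These functions are $2M$-Lipschitz and vanish at $0$, and $p_n+q_n=x_n-x_*\to0$ uniformly. At almost every $t$, each of the derivatives $(x_*+p_n)'(t)$ and $(x_*+q_n)'(t)$ equals $x_n'(t)$ or $x_*'(t)$, and so lies in $K(x_n(t))\cup K(x_*(t))$.

Let $p$ be the uniform limit of a subsequence of $(p_n)$. Then $p$ is Lipschitz, $p(0)=0$, and $q_n\to-p$ along the same subsequence. Lemma 1, applied to $x_*+p_n$ and to $x_*+q_n$, yields

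$$x_*'(t)+p'(t)\in K(x_*(t))\quad\text{and}\quad x_*'(t)-p'(t)\in K(x_*(t))\qquad\text{a.e.}$$

By (4), $p'=0$ a.e., so $p=0$. By the Ascoli–Arzelà theorem, the whole sequence $(p_n)$ therefore tends uniformly to $0$, and so does $(q_n)$. Hence

$$\int_0^{t_*}|\langle u_n(t),e\rangle|\,dt=\langle p_n(t_*)-q_n(t_*),e\rangle\longrightarrow0 .$$

Summing over the $N$ coordinate vectors gives (3).

Finally, suppose that the minimum time solution $x_*$ is unique. By (a), every subsequence of a minimizing sequence has a further subsequence converging uniformly to $x_*$. So the whole sequence converges uniformly to $x_*$, and (3) holds. □

Strict convexity was used only at the end of Lemma 2. It is enough there that every non-extreme point $v$ of $K(x)$ satisfy $\lambda v\in K(x)$ for some $\lambda>1$, which by convexity can be taken rational. Theorem 1 thus holds, with the same proof, when strict convexity is replaced by this weaker condition. It is satisfied, for instance, by half-balls centred at the origin.
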